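# Relaying with Local Channel Knowledge over Layered Fast-Fading Networks of Arbitrary Link Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compress-and-forward meets the cut-set bound of a fading relay network, exactly or up to a constant, when the destination knows the fading of every link. This paper drops that hypothesis. We consider layered networks with $K$ single-antenna relays in each of $L$ layers, arbitrary link strengths and no feedback. The fading is Rayleigh (or uniform over a finite field), is drawn afresh at each channel use, and is known only at the receiving end of each link. We prove two bounds on the pre-log $d$ of the capacity. First, $d$ is at most the average broadcast sum pre-log of the hops into the relay layers, plus $K/(L+1)$. Second, if $L\ge\log_2\log_2K$, then $d\le(17+2\ln K)\tau$, where $\tau$ is the largest sum pre-log that any one hop supports with power control and interference treated as noise. When all hops have the same symmetric strength matrix, fixed routes achieve $\tau$. For such Rayleigh networks, the largest gain of any relaying scheme over routing is of order exactly $\log K$, whereas it can be $K$ when the destination knows all the fading.

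## I. Introduction

Suppose that data must cross a wireless network made of several layers of relays. Each relay can measure the channels that enter it, and no others. A relay that cannot decode may forward what it has received, but a received equation is of little use without its coefficients, and these must travel over the same network. This leads to the following problem:

*Given arbitrary link strengths, and fading that is known only where it is received, how much can cooperation among the relays gain over ordinary multi-hop routing?*

With global knowledge the answer is known. Avestimehr, Diggavi and Tse [2], Yassaee and Aref [1], and Lim, Kim, El Gamal and Chung [3] showed that compress-and-forward comes within a constant of the cut-set bound in every Gaussian network. For state-dependent linear finite-field networks the bound is exact, both for messages [4] and for correlated sources [1, Proposition 7], provided that the destinations know the state. The results of Kolte, Özgür and El Gamal [5] and of Niesen, Nazer and Whiting [6] for layered Rayleigh networks also give all fading coefficients to the destination.

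Converses under channel uncertainty have mostly concerned small or specially structured networks. Davoodi and Jafar [7] introduced aligned images to handle missing transmitter knowledge. Wang and Jafar [8] applied them to a symmetric two-user multi-hop interference channel. Sebastian and Diggavi [9] studied the noncoherent diamond network. The closest result to ours concerns one hop. Chan, Wang and Jafar [11] compared transmitter cooperation with power control and treating interference as noise (TIN) [10]. They found a largest gain of $\Theta(\log K)$ within a restricted set of link strengths, called the SLS regime.

In this paper, we prove converses for layered networks with no restriction on topology or link strengths. We first study one hop. We show that whatever a relay forwards can be simulated from quantized equations, and that the part it cannot decode forces fresh randomness into its output. The next hop must carry this randomness along with the message. Tracking it backwards through the network gives two results.

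- In a long network, the pre-log is bounded by the average *broadcast* value of the hops, in which the receivers do not cooperate. The cut-set bound lets them cooperate.
- With only $\log_2\log_2K$ relay layers, the pre-log is already at most $O(\log K)$ times the largest TIN value of a hop.

If every hop has the same symmetric strength matrix, the second result shows that routing is optimal up to a logarithmic factor, and we show that this factor is needed. As a by-product, the sum pre-log of the i.i.d. Rayleigh broadcast channel without transmitter knowledge is at most $1+2\ln K$ times its TIN value, for all link strengths. Here TIN may pair transmit antennas and receivers freely.

Section II gives the definitions. Section III treats one hop, and Section IV proves the main theorem. Section V treats symmetric networks, and Section VI concludes.

## II. Preliminaries and Definitions

### A. Notation

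We write $x^+=\max\{x,0\}$. For an array $z$ of nonnegative integers, $|z|$ is the sum of its entries. We use the following standard facts.

- **(F1)** If $\sum_a r(a|b)\le1$ for all $b$, then $H(A|B)\le\mathbb E[-\log r(A|B)]$.
- **(F2)** If $\Xi_\lambda\ge0$ and $\mathbb E\,\Xi_\lambda\le1$ for every $\lambda$, then $\mathbb E\log\Xi_\Lambda\le H(\Lambda)$ for any random index $\Lambda$. This is Jensen's inequality applied to $p_\Lambda(\Lambda)\Xi_\Lambda$.
- **(F3)** For $\phi\ge0$, $\mathbb E_P\log\phi\le D(P\|Q)+\log\mathbb E_Q\phi$.
- **(F4)** Shearer's inequality [14]: if each of a set of random variables lies in at least $j$ of some given subsets, then the entropies of these subsets sum to at least $j$ times the joint entropy.
- **(F5)** Marton's bound [15]: for any $(U_1,\dots,U_K,X)$ meeting the input constraint, the sum capacity of a memoryless broadcast channel with outputs $Y_k$ is at least $\sum_k[I(U_k;Y_k)-I(U_k;U_1,\dots,U_{k-1})]$.

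### B. Two Parameters of a Hop

A hop is described by a matrix $a\in[0,1]^{K\times K}$, where $a_{ku}$ is the strength of the link from transmitter $u$ to receiver $k$. Let $\Delta\ge1$ bound the number of positive entries in each column. One may always take $\Delta=K$.

**Definition 1.** The *TIN value* $\tau(a)$ is the maximum of $\sum_i(a_{k_iu_i}-p_i-z_i)$ over matchings $\{(u_i,k_i)\}$ and numbers $p_i,z_i\ge0$ such that
$$a_{k_iu_j}\le z_i+p_j\qquad(i\ne j).\tag{1}$$

Here $p_i$ is a power back-off and $z_i$ is the interference level at $k_i$. Links with a nonpositive term can be dropped.

**Definition 2.** For $z\in[0,1]^K$, let $\pi_{u,j}(z)$ be the $j$-th largest of the numbers $(a_{ku}-z_k)^+$, $1\le k\le K$, with $\pi_{u,j}=0$ for $j>K$. For $j\ge0$ put
$$s_j(z)=\sum_k\max_u\big(a_{ku}-z_k-\pi_{u,j+1}(z)\big)^+,\qquad \eta(a)=\max_z\sum_{j\ge1}\frac{s_j(z)}{j(j+1)}.$$

**Lemma 1.**

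(a) $\tau=\max_zs_1(z)$, and $s_j(z)\le(2j-1)\tau$ for all $j\ge1$.

(b) $\tau$ and $\eta$ are continuous in $a$, and $\tau\le\eta\le(1+2\ln\Delta)\tau$.

(c) If $a$ is a 0/1 matrix, then $\tau$ is the size of a largest induced matching of its bipartite graph, and $\eta=\max_{\mathcal T}\sum_{k\in\mathcal T}1/m_k(\mathcal T)$. Here $\mathcal T$ ranges over sets of receivers. The number $m_k(\mathcal T)$ is the least number of neighbors in $\mathcal T$ of a transmitter heard by $k$, and is infinite if $k$ hears none.

The proof is in Appendix A.

### C. System Model

There are layers $0,\dots,L+1$ with $K$ antennas each, where $K\ge2$ and $L\ge1$. Layer $0$ belongs to the source and layer $L+1$ to the destination. Every other antenna is a separate relay. Hop $\ell$ joins layer $\ell-1$ to layer $\ell$ and has its own matrix $a$. Omitting $\ell$, its outputs are
$$Y_k(t)=\sum_uG_{ku}(t)X_u(t)+Z_k(t),\qquad t=1,\dots,n.$$
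All fading and noise variables are independent across links, hops and time. We treat two models together.

- *Rayleigh model.* The inputs have unit average power, $Z_k\sim\mathcal{CN}(0,1)$ and $G_{ku}\sim\mathcal{CN}(0,b_{ku}^2)$. If $a_{ku}>0$, then $b_{ku}^2=P^{a_{ku}}$. Otherwise $b_{ku}\in[0,1]$, which allows absent links.
- *Finite-field model.* Signals lie in $\mathbf{GF}(q)$, there is no noise, and $a$ is a 0/1 matrix. The coefficient $G_{ku}$ is uniform if $a_{ku}=1$ and zero otherwise. We put $P=q$.

The statistics are known to all nodes. The row $G_k(t)$ is known only to the owner of antenna $k$. A relay's codeword may be any function of its whole observed block $(G_k,Y_k)$ and of private randomness. With $C$ the capacity, the *pre-log* is
$$d=\limsup_{P\to\infty}C/\log P.$$

For one hop, $C_{\rm BC}$ is the sum capacity of the broadcast channel in which one encoder controls all $K$ inputs and receiver $k$ observes $(G_k,Y_k)$. Its pre-log is denoted by $\beta$.

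### D. Digits and Floors

In the Rayleigh model, put $\theta=4$, $N=\lceil\frac12\log_2P\rceil$ and $N_{ku}=\lceil\frac12a_{ku}\log_2P\rceil$. Let $[x]_i$ be the dyadic square of side $2^{-i}$ containing $x$, and $\langle y\rangle_z$ the one of side $2^z$ containing $y$. We identify a square with its lower left corner.

In the finite-field model, put $\theta=q$, $N=1$ and $N_{ku}=a_{ku}$. Let $[x]_0=\langle y\rangle_1=0$, $[x]_1=x$ and $\langle y\rangle_0=y$.

In both models, $[x]_i$ consists of $[x]_0$ and $i$ digits with $\theta$ values each. A cell $\langle y\rangle_z$ has Lebesgue or counting measure $\theta^z$. From now on, logarithms have base $\theta$ unless marked otherwise, so $N/\log P\to1$.

A *depth pattern* $\alpha$ assigns a number in $\{0,\dots,N\}$ to each pair $(u,t)$, and $[X]_\alpha$ is the input block quantized to these depths. A *floor* $z$ assigns such a number to each $t$. The *view* of receiver $k$ at floor $z$ is
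$$X^{k,z}=\big([X_u(t)]_{(N_{ku}-z_t)^+}\big)_{u,t}.$$
It contains the digits that reach $k$ above level $z$, as in the deterministic model of [2]. The array $[X]_\alpha$ determines the view at the floor
$$f_k(\alpha)_t=\max_u(N_{ku}-\alpha_{u,t})^+.$$
In the Rayleigh model, put $\|G_k\|=1+\sum_u2^{-N_{ku}}|G_{ku}|$. Its second moment is bounded uniformly in $P$, and at each time
$$|G_k(x-[x]_\alpha)|\le\sqrt2\;2^{f_k(\alpha)}\|G_k\|.\tag{2}$$

We write $A\lesssim B$ if $A\le B+cn\log(N+1)$. Throughout, $c$ denotes constants that depend only on $K$ and $L$. The error is $o(nN)$ as $P\to\infty$, uniformly in $n$.

A discrete variable is *cheap* if its entropy is $\lesssim0$. Random patterns and floors are cheap, however they depend on other variables. So is any list of $O(n)$ integers whose average mean square is bounded, such as $[X]_0$. A variable quantized with a random pattern is understood to include the pattern.

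Two inputs are *close at depth $i$* if their closed depth-$i$ squares meet or, over a finite field, if their depth-$i$ values agree. Let $\nu$ be the noise density, which over a finite field is a point mass.

**Lemma 2.** Fix a receiver $k$ and one time, and write $G=G_k(t)$. For $0\le z\le\sigma\le N$, there are real functions $D_{\sigma,z}$ with $\sum_{z=0}^\sigma D_{\sigma,z}=\nu$, and probability densities $\omega_z$, such that (i) and (ii) hold. The fading also satisfies (iii).

(i) $|D_{\sigma,z}(y-v)|\le c\,\omega_z(y-\langle v\rangle_z)$ for all $y,v$.

(ii) The kernel $\kappa(x,x')=\mathbb E\int D_{\sigma,z}(y-Gx)D_{\sigma,z}(y-Gx')\,dy$ satisfies
$$\sum_{\mathcal Q}\sup_{x'\in\mathcal Q}|\kappa(x,x')|\le c\,\theta^{-z}.$$
Here $\mathcal Q$ runs over the cells of the floor-$z$ view that lie inside the floor-$\sigma$ cell of $x$.

(iii) Suppose $[x]_0=[x']_0$, and let $\alpha_u\le N$ be the largest depth at which $x_u$ and $x'_u$ are close. Then
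$$\mathbb P(\langle Gx\rangle_z=\langle Gx'\rangle_z)\le c\,\theta^{-(f_k(\alpha)-z)^+}.$$

The proof is in Appendix B.

## III. Forwarding over a Single Hop

Fix a hop, a discrete variable $M$ and an input block $X$. The fading $G$ and the noise are independent of $(M,X)$. We enlarge the probability space when needed.

**Definition 3.** A discrete tuple $W=(W_1,\dots,W_K)$ of finite entropy is *local* if $W_k=w_k(A_k,\Lambda)$, where $A_k$ is a function of $(G_k,Y_k)$ and private randomness, and $\Lambda$ is cheap. The variable $\Lambda$ may depend on everything.

For example, the relays' codewords, quantized with any random pattern, form a local tuple.

Let $\hat\tau,\hat\eta,\hat s_j$ be the quantities of Section II-B for the matrix $(N_{ku}/N)$, which tends to $a$. The main result of this section replaces a local tuple by a quantized input.

**Theorem 1.** For every local $W$, there is a random depth pattern $\alpha$ such that, for all integers $m\ge1$,
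$$I(M;W)\lesssim I(M;[X]_\alpha),\tag{3}$$
$$I(M;W)+H([X]_\alpha|M)\lesssim nN\big(\hat\eta+2(m-1)\hat\tau\big)+\tfrac1mH(W|M),\tag{4}$$
$$I(M;W)+H([X]_\alpha|M)\lesssim nC_{\rm BC}+H(W|M).\tag{5}$$

The proof uses three lemmas.

### A. The Entropy of Generic Equations

Call a fading array $\tilde G$ *generic for* a discrete variable $T$ if $\mathbb E\,D(P_{\tilde G|T,X}\|P_G)\lesssim0$. This property survives adding a cheap variable to $T$, or replacing $T$ by a function of $(T,X)$. It implies $I(T,X;\tilde G)\lesssim0$.

**Lemma 3.** Let $\tilde G$ be generic for $T$. For $k$ in some set of receivers, let $\gamma_k$ be a random floor, and put $V_k=\langle\tilde G_kX\rangle_{\gamma_k}$ and $V=(V_k)_k$. Then every random pattern $\alpha$ satisfies
$$H(V|T,\tilde G)\lesssim H([X]_\alpha|T)+\sum_k\mathbb E\,|(f_k(\alpha)-\gamma_k)^+|,\tag{6}$$
and some random pattern satisfies the reverse inequality $\gtrsim$.

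The proof, in Appendix C, is a collision count in the manner of aligned images [7] and of Kaufman's projection argument [16].

For a fixed floor $z$, let $p_z$ be the p.m.f. of $X^{k,z}$. Define the *base floor* $\sigma_k=\sigma_k(X)$ as a minimizer of $-\log p_z(X^{k,z})+|z|$ over $z$, and put $B_k=X^{k,\sigma_k}$. This choice follows the density-restoring partitions of [12]. For a random floor $\zeta$, define the *excess*
$$e_k(\zeta)=H(X^{k,\zeta})+\mathbb E|\zeta|-H(B_k)-\mathbb E|\sigma_k|.$$

Since $\mathbb P(\zeta=z,X^{k,z}=v)\le p_z(v)$, we have $H(X^{k,\zeta})\ge\mathbb E[-\log p_\zeta(X^{k,\zeta})]$. By (F1), $H(B_k)\lesssim\mathbb E[-\log p_{\sigma_k}(B_k)]$. The minimality of $\sigma_k$ therefore gives
$$e_k(\zeta)\gtrsim0\quad\text{for every random floor }\zeta.\tag{7}$$

Now apply the reverse of (6) to receiver $k$ alone, with $T$ constant. Since $[X]_\alpha$ determines $X^{k,f_k(\alpha)}$, inequality (7) with $\zeta=f_k(\alpha)$ yields
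$$H(V_k|\tilde G)\gtrsim H(B_k)+\mathbb E|\sigma_k|-\mathbb E|\gamma_k|.\tag{8}$$

### B. The Cost of Forwarding

**Lemma 4.** For every local $W$, there are random floors $\gamma_k$ and an array $\tilde G$, generic for $M$, such that $V_k=\langle\tilde G_kX\rangle_{\gamma_k}$ satisfy
$$\sum_ke_k(\gamma_k)\lesssim H(W|M),\qquad I(M;W)\lesssim I(M;V|\tilde G).\tag{9}$$

*Proof.* We split the likelihood of each $W_k$ by scale and let $\gamma_k$ be the dominant scale. The $L^2$ estimate used below is of the kind found in Falconer's projection theorem [13].

Call $\langle Y_k-G_kB_k\rangle_{\sigma_k}$, measured at each time in units of $2^{\sigma_{k,t}}$, the *overflow* of receiver $k$. By (2), its entries are Gaussian integers of bounded mean square. Over a finite field it is zero. Hence we may append all overflows to $\Lambda$, which stays cheap.

Fix $k$, a value $\lambda$ of $\Lambda$, and a value $b$ of $B_k$, whose floor is $\sigma$. Define
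$$F(w|g,y)=\mathbb P\big(w_k(A_k,\lambda)=w\mid G_k=g,Y_k=y\big)$$
if $(g,y,b)$ produces the overflow recorded in $\lambda$, and $F=0$ otherwise. The overflow confines $y$ to one cell, so
$$\sum_w\mathbb E\int F(w|G_k,y)^2\,dy\le\theta^{|\sigma|}.\tag{10}$$

For $x$ with $B_k(x)=b$, put
$$\psi_k(w|x,\lambda)=\mathbb E\int F(w|G_k,y)\,\nu^{\otimes n}(y-G_kx)\,dy.$$
The event $\{\Lambda=\lambda,W=w\}$ implies, for each $k$, that $w_k(A_k,\lambda)$ equals the $k$-th entry of $w$ and that the overflow agrees with $\lambda$. Given $(M,X)$, these $K$ events are independent. Thus
$$\mathbb P(\Lambda=\lambda,W=w\mid M,X=x)\le\prod_k\psi_k(w_k|x,\lambda).\tag{11}$$

Expanding $\nu$ at each time by Lemma 2 gives $\psi_k=\sum_{z\le\sigma}\psi_{k,z}$, where $\psi_{k,z}$ has $\prod_tD_{\sigma_t,z_t}$ in place of $\nu^{\otimes n}$. Let $\gamma_k\le\sigma_k$ maximize $\psi_{k,z}(W_k|X,\Lambda)$ over $z$. At the realized values,
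$$\psi_k\le(N+1)^n\psi_{k,\gamma_k}.\tag{12}$$

**Claim 1.** $\mathbb E[-\log\psi_k(W_k|X,\Lambda)]\gtrsim e_k(\gamma_k)$.

*Proof of Claim 1.* Fix $b,\lambda,z$, and let $p_z(\cdot|b)$ be the p.m.f. of $X^{k,z}$ given $B_k=b$. The measure
$$\mu(dx)=\frac{\mathbb P(dx\mid B_k=b)}{p_z(x^{k,z}|b)}$$
is supported in one floor-$\sigma$ cell and gives each floor-$z$ cell mass at most one.

Consider the linear map $F\mapsto\psi_{k,z}$ from $L^2(P_{G_k}\times dy)$ to $L^2(\mu)$. Its product with its adjoint has the symmetric kernel $\prod_t\kappa_t(x_t,x_t')$, where $\kappa_t$ is the kernel of Lemma 2(ii) for $(\sigma_t,z_t)$. By that lemma and Schur's test, the squared norm of the map is at most $c^n\theta^{-|z|}$. With (10),
$$\sum_w\int\psi_{k,z}(w|x,\lambda)^2\,\mu(dx)\le c^n\theta^{|\sigma|-|z|}.\tag{13}$$

Now put
$$\Xi_\lambda=\mathbf 1\{\Lambda=\lambda\}\,\frac{\psi_k(W_k|X,\lambda)\,\theta^{|\gamma_k|-|\sigma_k|}}{p_{\gamma_k}(X^{k,\gamma_k}|B_k)}.$$
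In $\mathbb E\,\Xi_\lambda$, bound $\mathbb P(\Lambda=\lambda,W_k=w|X)$ by $\psi_k$, using (11). Bound the resulting $\psi_k^2$ by (12), and sum (13) over the at most $(N+1)^n$ values of $\gamma_k$. This gives $\mathbb E\,\Xi_\lambda\le c^n(N+1)^{3n}$. By (F2) and then (F1),
$$\mathbb E[-\log\psi_k]\gtrsim H(X^{k,\gamma_k}|B_k)+\mathbb E|\gamma_k|-\mathbb E|\sigma_k|\ge e_k(\gamma_k).\qquad\square$$

By (11), $\sum_k\mathbb E[-\log\psi_k]\le H(W,\Lambda|M,X)\lesssim H(W|M)$. This proves the first part of (9).

Put $\Gamma=(\Lambda,\gamma_1,\dots,\gamma_K)$ and $B=(B_k)_k$.

**Claim 2.** There is an array $\tilde G$, generic for $(M,\Gamma)$, with $I(M;W|\Gamma,\tilde G,B,V)\lesssim0$.

*Proof of Claim 2.* Let
$$Q_k(w|g,v)=\int F(w|g,y)\prod_t\omega_{\gamma_{k,t}}(y_t-v_t)\,dy.$$
Its sum over $w$ is at most one. Apart from its arguments, it depends only on $(\Gamma,B_k)$. By (12) and Lemma 2(i), at the realized values,
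$$\psi_k\le c^n(N+1)^n\int Q_k\big(W_k\mid g,\langle gX\rangle_{\gamma_k}\big)\,P_{G_k}(dg).$$

Given $(M,X,\Gamma,W)$, draw the $\tilde G_k$ independently, each with density proportional to this integrand. Let $p(\Gamma,W,\tilde G|M,X)$ be the conditional density relative to counting measure times $P_G$. By (11), it is at most $c^n(N+1)^{Kn}\prod_kQ_k(W_k|\tilde G_k,V_k)$. Taking expected logarithms and using the chain rule,
$$\mathbb E\,D(P_{\tilde G|M,X,\Gamma}\|P_G)+\mathbb E\log\frac{p(W|M,X,\Gamma,\tilde G)}{\prod_kQ_k(W_k|\tilde G_k,V_k)}\lesssim H(\Gamma|M,X)\lesssim0.$$
The pair $(B,V)$ is a function of $(X,\Gamma,\tilde G)$. So by (F1), the second term is at least $I(M,X;W|\Gamma,\tilde G,B,V)$. Both terms are nonnegative, and hence both are $\lesssim0$. $\square$

It remains to remove $B$. By (6) with $T=B_k$, we have $H(V_k|B_k,\tilde G)\lesssim\mathbb E|\sigma_k|-\mathbb E|\gamma_k|$. Together with (8), this gives $H(B_k|V_k,\tilde G)\lesssim0$. Therefore
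$$I(M;W)\lesssim I(M;\Gamma,\tilde G,B,V)\lesssim I(M;V|\tilde G).\qquad\blacksquare$$

### C. Digits Heard by Many Receivers

**Lemma 5.** Let $\gamma_1,\dots,\gamma_K$ be random floors, let $\tilde G$ be generic for a constant, and put $V_k=\langle\tilde G_kX\rangle_{\gamma_k}$. For every integer $m\ge1$,
$$H(V|\tilde G)\lesssim nN\big(\hat\eta+2(m-1)\hat\tau\big)+\frac1m\sum_ke_k(\gamma_k).$$

*Proof.* Let $\alpha^j_{u,t}$ be the $j$-th largest of the depths $(N_{ku}-\gamma_{k,t})^+$ over $k$, with $\alpha^j=0$ for $j>K$. Thus $[X]_{\alpha^j}$ holds the digits that lie in at least $j$ views. Put
$$\zeta_{k,j}=\max\{\gamma_k,f_k(\alpha^{j+1})\},\qquad r_j=\sum_k\mathbb E|\zeta_{k,j}-\gamma_k|.$$
By Definition 2, $r_j=N\sum_t\mathbb E\,\hat s_j(\gamma_{1,t}/N,\dots,\gamma_{K,t}/N)$. Hence $r_0=0$, and Lemma 1 gives
$$r_j\le(2j-1)nN\hat\tau\quad(j\ge1),\qquad\sum_{j\ge1}\frac{r_j}{j(j+1)}\le nN\hat\eta.\tag{14}$$

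Condition all entropies on the floors $\gamma_k$. This fixes the patterns and changes each entropy by $\lesssim0$. Let $U_{k,j}$ be the part of $X^{k,\gamma_k}$ that lies in $[X]_{\alpha^j}$, and put $h_j=\sum_kH(U_{k,j}|U_{k,j+1})$.

Every digit of $[X]_{\alpha^j}$ outside $[X]_{\alpha^{j+1}}$ lies in exactly $j$ views. By (F4), and because conditioning reduces entropy,
$$H\big([X]_{\alpha^j}\mid[X]_{\alpha^{j+1}}\big)\le h_j/j.$$
Also, $U_{k,1}=X^{k,\gamma_k}$, and $U_{k,j+1}$ determines $X^{k,\zeta_{k,j}}$. Writing $e=\sum_ke_k(\gamma_k)$ and using (7),
$$h_1+\dots+h_j\lesssim\sum_k\big[H(X^{k,\gamma_k})-H(X^{k,\zeta_{k,j}})\big]\lesssim e+r_j.$$
Since $[X]_0$ is cheap and $h_j=0$ for $j>K$, summation by parts gives
$$H([X]_{\alpha^m})\lesssim\sum_{j\ge m}\frac{h_j}j=\sum_{j\ge m}\frac{h_m+\dots+h_j}{j(j+1)}\lesssim\frac em+nN\hat\eta.$$
Finally, (6) with $\alpha=\alpha^m$ gives $H(V|\tilde G)\lesssim H([X]_{\alpha^m})+r_{m-1}$. The lemma follows from (14). $\blacksquare$

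### D. Proof of Theorem 1

Take $\gamma_k,\tilde G,V$ from Lemma 4. Choose $\alpha$ to satisfy the reverse of (6) for $T=M$. Subtracting that inequality from (6) for constant $T$ gives $I(M;V|\tilde G)\lesssim I(M;[X]_\alpha)$. With (9), this proves (3).

The choice of $\alpha$ also gives $H([X]_\alpha|M)\lesssim H(V|M,\tilde G)$. Hence
$$I(M;W)+H([X]_\alpha|M)\lesssim H(V|\tilde G).\tag{15}$$
Now (4) follows from Lemma 5 and (9).

For (5), put $U_k=X^{k,\gamma_k}$. By (6) with $\alpha=\alpha^1$, we have $H(V|\tilde G)\lesssim H(U_1,\dots,U_K)$.

Send $X$ through an independent copy of the hop, with outputs $(G'_k,Y'_k)$, and put $V'_k=\langle G'_kX\rangle_{\gamma_k}$. The cells $V'_k$ and $\langle Y'_k\rangle_{\gamma_k}$ differ by integer offsets of bounded mean square, so $H(V'_k|Y'_k)\lesssim0$. Also $H(V'_k|U_k,G'_k)\lesssim0$ by (6). Therefore, by (8),
$$H(U_k|G'_k,Y'_k)\lesssim H(U_k|G'_k,V'_k)\lesssim H(U_k)-H(V'_k|G'_k)\lesssim e_k(\gamma_k).$$
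Apply (F5) to the $n$-fold hop and use (9):
$$nC_{\rm BC}\ge H(U_1,\dots,U_K)-\sum_kH(U_k|G'_k,Y'_k)\gtrsim H(V|\tilde G)-H(W|M).$$
With (15), this is (5). $\blacksquare$

## IV. Necessary Conditions for Arbitrary Layered Networks

Let $\tau_\ell,\eta_\ell,\beta_\ell$ be the values of hop $\ell$. Let $\tau$ and $\eta$ be the maxima of $\tau_\ell$ and $\eta_\ell$ over all $L+1$ hops, and let $\Delta$ be valid for all hops. We now state our main result.

**Theorem 2.** In both models of Section II-C, for arbitrary hop matrices,
$$d\le\frac{\beta_1+\dots+\beta_L+K}{L+1},\tag{16}$$
$$d\le\eta+8\tau K^{2^{-L}},\tag{17}$$
$$\tau_\ell\le\beta_\ell\le\eta_\ell\le(1+2\ln\Delta)\tau_\ell.\tag{18}$$
In particular, $d\le(17+2\ln\Delta)\tau$ whenever $L\ge\log_2\log_2K$.

**Remark 1.** Bounds (16) and (17) apply to every window of two or more consecutive hops, because the source and the destination can simulate the layers outside it. The cut-set bound considers each cut separately. In contrast, (16) says that a hop can exceed its broadcast value only by using spare capacity in later hops.

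**Remark 2.** The proof uses only that the destination learns $nR-o(n)$ about $M$. So (16) and (17) also bound the pre-log of the joint entropy of correlated sources that are observed in layer $0$ and sent to destinations without side information.

*Proof of Theorem 2.* Take codes of rate $R$ with message $M$ and vanishing error probability. Let $X_\ell$ be the block sent by layer $\ell$.

Let $a^*$ and $N^*$ be the largest $a_{ku}$ and $N_{ku}$ of the last hop. Let $W^L$ be $X_L$ quantized to depth $N^*$, so that $H(W^L)\lesssim nKN^*$. Over a finite field, $W^L$ and the fading determine the destination's signal. In the Rayleigh model, the quantization error contributes power at most $2K$ at each receive antenna. It therefore conveys at most $nK\log(1+2K)$. In both cases Fano's inequality gives $I(M;W^L)\gtrsim nR-o(n)$.

The tuple $W^L$ is local for hop $L$. Theorem 1 gives $W^{L-1}=[X_{L-1}]_\alpha$, which is local for hop $L-1$ with $\Lambda=\alpha$. Continue down to $W^0$. By (3), $I(M;W^\ell)\gtrsim nR-o(n)$ for all $\ell$.

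Let $n\to\infty$, then $R\to C$, and then $P\to\infty$ along a sequence attaining $d$. Pass to subsequences on which each bounded ratio $H(W^\ell|M)/(nN)$ tends to some $x_\ell\ge0$. Then $d+x_L\le Ka^*$. By (5) and (4), for $1\le\ell\le L$ and all integers $m\ge1$,
$$d+x_{\ell-1}\le\beta_\ell+x_\ell,\qquad d+x_{\ell-1}\le\eta+2(m-1)\tau+x_\ell/m.\tag{19}$$
Summing the first inequality over $\ell$ and adding $d+x_L\le K$ gives (16).

A single link shows that $a^*\le\tau$, so $d+x_L\le K\tau$. For (17), we may assume $\tau>0$ and $d\ge\eta$. Taking $m=\max\{1,\lceil\sqrt{x_\ell/(2\tau)}\rceil\}$ in (19) gives
$$(d-\eta)+x_{\ell-1}\le\sqrt{8\tau x_\ell}.$$
By downward induction, $x_\ell\le8\tau K^{2^{-(L-\ell)}}$. The displayed inequality for $\ell=1$ then gives (17).

For (18), take a sequence of broadcast codes of sum rate $R$. Let $M$ be the tuple of messages and $W_k$ the estimate at receiver $k$. Then $W$ is local, $I(M;W)=nR-o(n)$ and $H(W|M)=o(n)$. So (4) with $m=1$ gives $\beta_\ell\le\eta_\ell$.

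To achieve $\tau_\ell$ in the Rayleigh model, let $u_i$ send a Gaussian codeword of power $P^{-p_i}$ to $k_i$. By (1), the mean power of interference and noise at $k_i$ is $O(P^{z_i})$. The link thus has pre-log at least $a_{k_iu_i}-p_i-z_i$. Over a finite field, use an induced matching and Lemma 1(c).

The last inequality in (18) is Lemma 1(b). The final assertion follows from (17), (18) and $K^{2^{-L}}\le2$. $\blacksquare$

## V. Routing over Symmetric Networks

Call the network *symmetric* if all hops have the same matrix $a$, and $a=a^{\mathsf T}$. This covers identical layers placed one behind another, with link strengths depending only on the distance between the two ends. The arrangement of the nodes within a layer is arbitrary.

**Theorem 3.**

(a) In a symmetric network, fixed node-disjoint routes with power control and TIN achieve the pre-log $\tau(a)$. If $L\ge\log_2\log_2K$, then
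$$\tau(a)\le d\le(17+2\ln\Delta)\,\tau(a).$$
Moreover, $\limsup_{L\to\infty}d\le\beta\le\eta(a)$.

(b) If $K$ is a power of two, there is a symmetric Rayleigh network with $\tau(a)\le4$ and $d\ge1+\log_2K$ for every $L$.

*Proof.* (a) The upper bounds follow from Theorem 2. For the lower bound, take an optimal solution in Definition 1. In odd hops, use the links $u_i\to k_i$ with back-offs $p_i$. In even hops, use the links $k_i\to u_i$ with back-offs $z_i$.

By symmetry and (1), the interference level at $u_i$ in an even hop is at most $p_i$. This is the TIN duality of [10]. Route $i$ therefore carries $a_{k_iu_i}-p_i-z_i$ in every hop. Over a finite field, alternate between an induced matching and its transpose.

(b) The example adapts the tree networks and layered superposition of [11]. Let $K=2^r$, and split the indices recursively into halves to obtain dyadic blocks. For $k\ne u$, let $\delta(k,u)$ be the size of the smallest block containing both, divided by $K$. Put $\delta(k,k)=0$ and $a=1-\delta$. The function $\delta$ is a metric.

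Take a feasible solution in Definition 1 with positive terms $\rho_i$. If there is only one term, it is at most $1$. Otherwise, (1) and the triangle inequality give, for $i\ne j$,
$$\rho_i+\rho_j\le a_{k_iu_i}-a_{k_ju_i}+a_{k_ju_j}-a_{k_iu_j}\le2\delta(k_i,k_j).$$
Let $\mathcal B_i$ be the largest block containing $k_i$ and no other $k_j$. Its parent contains another $k_j$, so $\rho_i\le4|\mathcal B_i|/K$. The blocks $\mathcal B_i$ are disjoint, and hence $\tau\le4$.

Now put $v_0=0$ and $v_i=2^i/K$ for $1\le i\le r$. For $0\le i<r$, give each block of size $2^i$ one stream of pre-log $v_{i+1}-v_i$. Every node of the block sends the same Gaussian codeword for this stream, with power $P^{v_{i+1}-1}/r$.

At a receiver in the block, the stream arrives through a known Rayleigh coefficient, with mean power $\Theta(P^{v_{i+1}})$. At any other receiver its mean power is $O(1)$. So each receiver can decode the streams of its $r$ blocks successively, starting with the largest block. These are exactly the streams that it must send in the next hop. The total pre-log is $2+(r-1)=1+\log_2K$. $\blacksquare$

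In the following examples, $a$ is a 0/1 matrix with a perfect matching. Each hop is then invertible with probability tending to one as $P\to\infty$. If the destination knew all the fading, amplify-and-forward would achieve the cut-set pre-log $K$.

**Example 1 (ring).** Let $3$ divide $K$, and let $a_{ku}=1$ exactly when $k+u\in\{0,1\}$ modulo $K$. Each hop is a cycle of length $2K$, so $\tau=2K/3$.

In Lemma 1(c), the set of all receivers gives $K/2$. Any other set splits into runs around the ring, each followed by an unused receiver. A run of length $j$ contributes $1$ if $j=1$, and $1+j/2$ otherwise. This is at most $2(j+1)/3$, so $\eta=2K/3$. Hence
$$\frac{2K}3\le d\le\frac{2K}3+\frac K{3(L+1)},$$
and routing is exactly optimal in the limit of many layers.

**Example 2 (random topology).** Let the entries of $a$ on and above the diagonal be independent fair bits. With probability tending to one as $K\to\infty$, there is a perfect matching. The expected number of induced matchings of size $j$ is at most $K^{2j}2^{-j^2/2}$, so also $\tau=O(\log K)$ with probability tending to one. Thus, for almost every symmetric topology and $L\ge\log_2\log_2K$, local knowledge reduces the pre-log from $K$ to $O(\log^2K)$.

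## VI. Conclusions

We derived converses for layered fast-fading networks with arbitrary link strengths when each node knows only its incoming channels. In long networks, the pre-log is bounded by the average broadcast value of the hops. After $\log_2\log_2K$ relay layers, it is at most a logarithmic factor times the largest TIN value of a hop. For symmetric networks this determines the pre-log up to a factor $O(\log K)$, and in the Rayleigh model routing can indeed lose a factor of that order.

The proofs rely on the layered structure, the absence of feedback, and fading that is independent from one channel use to the next. We do not treat cycles or longer coherence times, and we do not determine the exact pre-log in general.

## Appendix A: Proof of Lemma 1

(a) Fix $z$ and $j\ge1$. For each receiver $k$ with a positive term in $s_j(z)$, choose a maximizing transmitter $u_k$ and put $p_k=\pi_{u_k,j+1}(z)$. At most $j$ receivers $k'$ satisfy $a_{k'u_k}-z_{k'}>p_k$, and $k$ is one of them. Join $k$ to the others that have a positive term.

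Every subgraph of the resulting graph has average degree at most $2j-2$, so the graph has a proper coloring with $2j-1$ colors. Within a color class the $u_k$ are distinct, and the links $(u_k,k)$ with the numbers $p_k,z_k$ satisfy (1). Each class thus contributes at most $\tau$ to $s_j(z)$.

Conversely, take an optimal solution of (1) with positive terms. Put $z_{k_i}=z_i$, and $z_k=1$ for all other receivers. Then $\pi_{u_i,2}(z)\le p_i$, so $s_1(z)\ge\tau$.

(b) By (a) and Definition 2, both parameters are maxima of jointly continuous functions over a compact set. The sequence $s_j$ is nondecreasing, which gives $\tau\le\eta$. It is constant for $j\ge\Delta$, so
$$\eta\le\tau\sum_{j\ge1}\frac{2\min\{j,\Delta\}-1}{j(j+1)}=\tau\Big(1+\sum_{j=2}^\Delta\frac2j\Big)\le(1+2\ln\Delta)\tau.$$

(c) An induced matching is feasible with $p_i=z_i=0$. Conversely, take a feasible solution with positive terms, and let $h$ be uniform on $(0,1)$. By (1), the links with $z_i<h<1-p_i$ form an induced matching. Its expected size is the value of the solution.

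For $\eta$, put $\mathcal T_h=\{k:z_k<h\}$. The $k$-th term of $s_j(z)$ is the measure of those $h\in(z_k,1)$ with $m_k(\mathcal T_h)\le j$. Therefore
$$\sum_{j\ge1}\frac{s_j(z)}{j(j+1)}=\int_0^1\sum_{k\in\mathcal T_h}\frac1{m_k(\mathcal T_h)}\,dh.$$
Every fixed set $\mathcal T$ is obtained from a 0/1 vector $z$. $\blacksquare$

## Appendix B: Proof of Lemma 2

*Finite field.* Put $D_{0,0}=\nu$, $D_{1,1}=1/q$ and $D_{1,0}=\nu-1/q$. Put $\omega_0=(\nu+1/q)/2$ and $\omega_1=1/q$. Then (i) holds with $c=2$.

If $z=\sigma$, the sum in (ii) has one term, which is at most $q^{-z}$. For $D_{1,0}$, the kernel is $\mathbb P(Gx=Gx')-1/q$. It vanishes when $x$ and $x'$ differ at a transmitter heard by $k$. This proves (ii) and (iii).

*Rayleigh model.* Fix a smooth radial function $\chi$ that equals $1$ on $|\xi|\le1$ and $0$ on $|\xi|\ge2$. Put $\nu_0=\nu$. For $z\ge1$, define $\nu_z$ by its Fourier transform $\hat\nu(\xi)\chi(2^z\xi)$. Set $D_{\sigma,\sigma}=\nu_\sigma$, and $D_{\sigma,z}=\nu_z-\nu_{z+1}$ for $z<\sigma$.

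The rescaled functions $4^zD_{\sigma,z}(2^z\,\cdot)$ form a bounded set in the Schwartz space, because their Fourier transforms do. Hence
$$|D_{\sigma,z}(y)|\le c\,4^{-z}(1+2^{-z}|y|)^{-3}.$$
Taking $\omega_z$ proportional to the right side gives (i), since $|v-\langle v\rangle_z|\le\sqrt2\,2^z$. The same bound gives $\|D_{\sigma,z}\|_2^2\le c4^{-z}$, which proves (ii) for $z=\sigma$.

For $z<\sigma$, the transform $\hat D_{\sigma,z}$ vanishes on $|\xi|\le2^{-z-1}$. The variable $G(x-x')$ is complex Gaussian with variance $s=\sum_ub_{ku}^2|x_u-x'_u|^2$. By Plancherel's theorem,
$$0\le\kappa(x,x')=\frac1{4\pi^2}\int|\hat D_{\sigma,z}(\xi)|^2e^{-s|\xi|^2/4}\,d\xi\le c\,4^{-z}\exp\big(-s/4^{z+2}\big).$$
The cells in (ii) differ only in coordinates with $N_{ku}>z$. In these coordinates the side of a cell, multiplied by $b_{ku}$, is at least $2^{z-1}$. The sum over cells is therefore at most $c4^{-z}$.

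For (iii), suppose $f=f_k(\alpha)=N_{ku}-\alpha_u>z$. Then $b_{ku}\ge2^{N_{ku}-1}$. Since $x_u$ and $x'_u$ are not close at depth $\alpha_u+1$, we have $|x_u-x'_u|\ge2^{-\alpha_u-1}$. Thus $s\ge4^{f-2}$. A collision requires $|G(x-x')|^2\le2\cdot4^z$, which has probability at most $32\cdot4^{z-f}$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Append the floors and $[X]_0$ to $T$. They are cheap, so this does not affect either assertion.

By (2), given $(T,[X]_\alpha,\tilde G)$, the symbol $V_k(t)$ takes at most
$$c\,\|\tilde G_k(t)\|^2\,\theta^{(f_k(\alpha)_t-\gamma_{k,t})^+}$$
values. Over a finite field the same holds without the norm. By (F3) and genericity, $\sum_t\mathbb E\log\|\tilde G_k(t)\|\lesssim0$. This proves (6).

For the reverse inequality, draw $X'$ from $P_{X|T}$, independently of everything else given $T$. Let $r(v|g,T)$ be the probability that $\langle g_kX'\rangle_{\gamma_k}=v_k$ for all $k$. Data processing for divergence gives
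$$\mathbb E\log\frac{p(V|T,\tilde G)}{r(V|\tilde G,T)}\le I(X;\tilde G|T)\lesssim0.$$
Let $\varrho(T,X)$ be the probability that $X'$ and $X$ give the same quantized equations under independent fading with law $P_G$. Applying (F3) conditionally on $(T,X)$, we obtain
$$H(V|T,\tilde G)\gtrsim\mathbb E[-\log r(V|\tilde G,T)]\gtrsim\mathbb E[-\log\varrho(T,X)].$$

For a fixed pattern $\alpha$, let $\phi_\alpha([X]_\alpha|T)$ be the probability that each entry of $X'$ is close to the corresponding entry of $X$, at the depth given by $\alpha$. By Lemma 2(iii) and the independence of the fading over $k$ and $t$,
$$\varrho(T,X)\le c^n\sum_\alpha\phi_\alpha([X]_\alpha|T)\,\theta^{-\sum_k|(f_k(\alpha)-\gamma_k)^+|}.$$
There are $(N+1)^{Kn}$ terms. Let $\alpha=\alpha(T,X)$ index the largest. Then
$$H(V|T,\tilde G)\gtrsim\mathbb E[-\log\phi_\alpha([X]_\alpha|T)]+\sum_k\mathbb E|(f_k(\alpha)-\gamma_k)^+|.$$
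Each cell is close to at most $9^{Kn}$ cells, so for fixed $\alpha$ the function $\phi_\alpha(\cdot|T)$ sums to at most $9^{Kn}$. By (F1), the first term on the right is $\gtrsim H([X]_\alpha|T)$. $\blacksquare$
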